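# A short proof of the convergence rate of dual averaging in continuous games with noisy feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mertikopoulos and Staudigl bounded the average equilibrium gap of continuous-time dual averaging under Brownian noise, both almost surely and in the mean. Their proof rests on a weak Itô formula for the convex conjugate of the regularizer, obtained by mollification. This paper proves the same bounds without that formula and without differentiating the conjugate or the sensitivity parameter. We complete a square to compare the players' regularized scores at two instants, and then sum along a partition. The same comparison gives convergence to equilibrium in the noiseless case.**

## I. Introduction

Consider several players who repeatedly adjust their actions using noisy observations of their payoff gradients. Under dual averaging, each player accumulates these observations into a score and plays a regularized best response to it. The main theorem of Mertikopoulos and Staudigl [1, Theorem 2] measures how fast this process approaches a variationally stable equilibrium in continuous time. It bounds the average equilibrium gap by the sum of a regularization term, a noise term, and a martingale fluctuation.

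The difficult term is the second one. In [1], it arises as the Itô correction of an energy function built from the convex conjugate of the regularizer. This function need not be twice differentiable, so Itô's formula must first be extended to cover it. In discrete time, however, the corresponding term follows from strong convexity alone. This raises the question that we address here: *can the continuous-time theorem be obtained directly from strong convexity, with no chain rule for the energy?*

### A. Outline of results

The answer is yes. After fixing the model in Section II, we introduce in Section III the optimal value of each player's regularized score. Its increments satisfy a three-line deterministic inequality, valid for every score path (Lemma 2). For smooth paths, this inequality gives the noiseless theorem of [1].

Section IV states the stochastic theorem, with the constants of [1]. To prove it, we sum the same inequality along a partition. The linear terms converge to an Itô integral and the quadratic terms converge to a quadratic variation. The complete proof consists of Lemmas 1 and 2 and Appendix B.

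### B. Related work

The proof in [1] imports its key estimate from the weak Itô formula of [2, Appendix C], which is also the tool used for monotone variational inequalities in [3]. An earlier bound of the same form, due to Bravo and Mertikopoulos [4], concerns the simplex and assumes additional smoothness of the regularizer. The most recent treatment we know, by Cauvin and Mertikopoulos [5], extends the mollification approach to Lévy noise.

For general regularizers, this approach has four steps:

1. Show that the conjugate is differentiable, with the mirror map as its gradient.
2. Mollify it and bound the resulting Hessian.
3. Apply Itô's formula and remove the mollification.
4. Compute and integrate the terms produced by the derivative of the sensitivity parameter.

None of these steps appears below. We use instead the convergence of Riemann sums and of sums of squared increments. These two facts already underlie the classical Itô formula, so no new prerequisite replaces the ones removed.

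The ingredients of our argument are not new. Lemma 2 is the one-step estimate behind Nesterov's discrete-time analysis [6], including the use of a nonnegative regularizer to handle a varying parameter; see also [7]. For constant sensitivity, it is recorded as a property of the Fenchel coupling in [2, 3]. Summing second-order estimates along partitions is how Itô's formula itself is proved, notably in Föllmer's pathwise version [8]. Deterministic inequalities are used to derive martingale bounds in [9, 10], and Kwon and Mertikopoulos [11] pass in the opposite direction to ours, from noiseless continuous time to discrete time. Our contribution is the observation that Nesterov's estimate, applied to samples of the continuous-time process, makes the weak Itô formula unnecessary and loses nothing in the constants.

## II. Preliminaries

Each player $i\in\mathcal N=\{1,\dots,N\}$ has a nonempty closed convex action set $\mathcal X_i\subseteq\mathbb R^{n_i}$ and a payoff function $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. The gradients $v_i=\nabla_{x_i}u_i$ are assumed Lipschitz, and $v=(v_i)_{i\in\mathcal N}$. We write $\|\cdot\|$ for the Euclidean norm; other norms are discussed in Remark 2.

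**Definition 1** ([1])**.** A profile $x^*\in\mathcal X$ is *variationally stable* if the *equilibrium gap* $\epsilon(x)=\langle v(x),x^*-x\rangle$ satisfies

$$\epsilon(x)>0\quad\text{for all }x\in\mathcal X\setminus\{x^*\}.\tag{VS}$$

We fix such a profile throughout. The performance of a trajectory of play $x(t)$ is measured by

$$\bar\epsilon(t)=\frac1t\int_0^t\epsilon(x(s))\,ds.\tag{1}$$

## III. Dual averaging with exact gradients

### A. The dynamics

**Definition 2.** A *regularizer* with modulus $K_i>0$ is a continuous function $h_i\colon\mathcal X_i\to\mathbb R$ such that

$$h_i(\lambda x'+(1-\lambda)x)\le\lambda h_i(x')+(1-\lambda)h_i(x)-\tfrac12K_i\lambda(1-\lambda)\|x'-x\|^2\tag{2}$$

for all $x,x'\in\mathcal X_i$ and $\lambda\in[0,1]$. Its *mirror map* is

$$Q_i(y)=\arg\max_{x\in\mathcal X_i}\{\langle y,x\rangle-h_i(x)\}.\tag{3}$$

The maximizer exists and is unique by strong convexity. Adding a constant to $h_i$ does not change $Q_i$, so we normalize

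$$\min h_i=0.$$

Given sensitivity parameters $\eta_i>0$, the noiseless dynamics are

$$\dot y_i=v_i(x),\qquad x_i=Q_i(\eta_iy_i).\tag{DA}$$

### B. Convergence analysis

For a score path $y_i(t)$ and a possibly time-dependent sensitivity $\eta_i(t)$, define

$$V_i(t)=\max_{x\in\mathcal X_i}\Big\{\langle y_i(t),x-x_i^*\rangle-\frac{h_i(x)}{\eta_i(t)}\Big\}.\tag{4}$$

The maximum is attained at the action played, $Q_i(\eta_i(t)y_i(t))$. The Fenchel coupling used in [1] is the sum over players of $V_i(t)+h_i(x_i^*)/\eta_i(t)$. We omit the second summand because, with $h_i\ge0$, lowering $\eta_i$ can then only lower the value.

The initial condition enters through the constant

$$C_0=\sum_{i\in\mathcal N}V_i(0),$$

which is zero when the initial scores are zero. The noiseless result is as follows.

**Theorem 1** ([1, Theorem 1])**.** *Under* (VS)*, every solution $x(t)$ of* (DA) *converges to $x^*$, and*

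$$\bar\epsilon(t)\le C_1/t,\qquad\text{where } C_1=C_0+\sum_{i\in\mathcal N}h_i(x_i^*)/\eta_i.\tag{5}$$

The proof is in Appendix A.

## IV. Learning with noisy gradients

We now turn to the perturbed dynamics

$$dY_i=v_i(X)\,dt+\sigma_i(X,t)\,dW_i,\qquad X_i=Q_i(\eta_i(t)Y_i),\tag{SDA}$$

with deterministic initial scores $Y(0)$. Here each $W_i$ is an $m_i$-dimensional Wiener process on a common stochastic basis, and no independence across players is assumed. The $n_i\times m_i$ matrices $\sigma_i(x,t)$ are measurable, Lipschitz in $x$ uniformly in $t$, and satisfy

$$\operatorname{tr}\Sigma_i(x,t)\le\sigma_*^2,\qquad\text{where }\Sigma_i=\sigma_i\sigma_i^\top.\tag{6}$$

Each $\eta_i\colon[0,\infty)\to(0,\infty)$ is continuous and nonincreasing. Since $Q_i$ is Lipschitz (Lemma 1), (SDA) has a unique strong solution. The quantities $\bar\epsilon$, $V_i$ and $C_0$ now refer to this solution.

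As in [1], the bound involves the constants $\Omega_i=\max h_i-\min h_i$, which are taken to be finite. By Lemma 1 with $y=0$, this forces $\mathcal X_i$ to be compact. Set

$$B(t)=\sum_{i\in\mathcal N}\left[\frac{\Omega_i}{t\eta_i(t)}+\frac{\sigma_*^2}{2K_it}\int_0^t\eta_i(s)\,ds\right].\tag{7}$$

**Theorem 2** ([1, Theorem 2])**.** *From any initial condition, the solution of* (SDA) *satisfies, almost surely as $t\to\infty$,*

$$\bar\epsilon(t)\le B(t)+\mathcal O\Big(\sqrt{t^{-1}\log\log t}\Big).\tag{8}$$

*Moreover, for every $t>0$,*

$$\mathbb E[\bar\epsilon(t)]\le B(t)+C_0/t.\tag{9}$$

*In particular, $\mathbb E[\bar\epsilon(t)]\le B(t)$ if $Y(0)=0$.*

The proof is in Appendix B. The statement in [1] also assumes that $\eta_i$ is Lipschitz and that $t\eta_i(t)\to\infty$; neither assumption is needed for the bounds. The remainder in (8) is the one reached in the proof in [1], and it implies the $\mathcal O(t^{-1/2}\log\log t)$ remainder stated there.

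Our formulation makes explicit two conventions that are implicit in [1]. To see that they are needed, take one player with $\mathcal X=[-1,1]$, $v(x)=-x$, $h(x)=x^2/2$ and $\eta=1$, so that $\epsilon(x)=x^2$ and $\Omega=1/2$.

*Remark 1 (Initialization).* The mean bound is printed in [1] without the term $C_0/t$. This corresponds to starting at $Y(0)=0$, as is done explicitly in [3–5]. The term cannot be omitted for arbitrary starts. In the example, zero noise and $Y(0)=2$ give $X=1$ on $[0,1]$, so $\bar\epsilon(1)=1>B(1)$ whenever $\sigma_*<1$.

*Remark 2 (Norms).* In [1], $K_i$ refers to a general norm $\|\cdot\|_i$, while the noise is measured by the Euclidean quantity (6). If $\|\cdot\|_i\ge\|\cdot\|$, as for the $\ell^1$ and $\ell^2$ norms, then (2) holds with the same $K_i$ and Theorem 2 applies unchanged. In general, $\|\cdot\|_i\ge a_i\|\cdot\|$ for some $a_i>0$, and the theorem applies with modulus $a_i^2K_i$.

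Some such conversion is unavoidable. In the example, $h$ has modulus $a^{-2}$ for the norm $a|\cdot|$. Take $\sigma=1$ and $Y(0)=0$. Without the conversion, letting $a\to0$ would give $\mathbb E[\bar\epsilon(t)]\le1/(2t)$. But $Y$ is an ergodic diffusion with a positive invariant density, so $\mathbb E[\bar\epsilon(t)]$ has a positive limit.

The consequences drawn in [1] follow as usual. Write $\bar X(t)=t^{-1}\int_0^tX(s)\,ds$.

**Corollary 1.** *Assume* (VS)*.*

*a) If $\eta_i(t)\to0$ and $t\eta_i(t)\to\infty$ for all $i$, then $\bar X(t)\to x^*$ almost surely.*

*b) If $\eta_i(t)\propto t^{-\beta}$ for all $i$ and all large $t$, with $0<\beta<1$, then $\mathbb E[\bar\epsilon(t)]=\mathcal O(t^{-\min\{\beta,1-\beta\}})$.*

*c) If, in addition, $\beta=1/2$ and $\epsilon(x)\ge b\|x-x^*\|^\gamma$ on $\mathcal X$ for some $b>0$ and $\gamma\ge1$, then $\|\bar X(t)-x^*\|=\mathcal O\big((t^{-1}\log\log t)^{1/(2\gamma)}\big)$ almost surely.*

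*Proof:* In (a), we have $B(t)\to0$, so $\bar\epsilon(t)\to0$ almost surely. For each $\delta>0$, compactness and (VS) give a constant $A_\delta$ such that $\|x-x^*\|\le\delta+A_\delta\epsilon(x)$ on $\mathcal X$. Averaging yields $\limsup_t\|\bar X(t)-x^*\|\le\delta$. Part (b) follows by evaluating (7). Part (c) follows from (8) and Jensen's inequality, which gives $b\|\bar X(t)-x^*\|^\gamma\le\bar\epsilon(t)$. ∎

## V. Conclusions and perspectives

Both theorems of [1] follow from one inequality for the increments of the value (4). Its quadratic term vanishes in the limit when the scores are smooth, and it produces the noise term of (7) when they are Itô processes. The inequality does not require the scores to be continuous, so it may also help to shorten the heavy-tailed analysis of [5]. Large jumps would need a separate estimate, which we do not pursue here.

## Appendix A
## Deterministic analysis

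The two lemmas concern a single player, whose index we suppress.

**Lemma 1.** *If $x=Q(y)$, then every action $x'$ satisfies*

$$\langle y,x'\rangle-h(x')\le\langle y,x\rangle-h(x)-\frac K2\|x'-x\|^2.\tag{10}$$

*Consequently, $Q$ is $(1/K)$-Lipschitz.*

*Proof:* Let $f=\langle y,\cdot\rangle-h$ and $0<\lambda<1$. By the optimality of $x$ and (2),

$$f(x)\ge f(\lambda x'+(1-\lambda)x)\ge\lambda f(x')+(1-\lambda)f(x)+\tfrac12K\lambda(1-\lambda)\|x'-x\|^2.$$

Subtract $(1-\lambda)f(x)$, divide by $\lambda$, and let $\lambda\to0$ to get (10).

If $x'=Q(y')$, adding (10) to its counterpart with the roles exchanged gives $K\|x'-x\|^2\le\langle y'-y,x'-x\rangle$. The Lipschitz bound follows from the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Let $y(t)$ be any path, let $\eta(t)$ be positive and nonincreasing, and put $x(t)=Q(\eta(t)y(t))$. Then, for $s\le t$ and $\Delta y=y(t)-y(s)$,*

$$V(t)-V(s)\le\langle\Delta y,x(s)-x^*\rangle+\frac{\eta(s)}{2K}\|\Delta y\|^2.\tag{11}$$

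*Proof:* With $\Delta x=x(t)-x(s)$, we have

$$\begin{aligned}
V(t)&\le\langle y(s),x(t)-x^*\rangle-\frac{h(x(t))}{\eta(s)}+\langle\Delta y,x(t)-x^*\rangle\\
&\le V(s)-\frac{K}{2\eta(s)}\|\Delta x\|^2+\langle\Delta y,\Delta x\rangle+\langle\Delta y,x(s)-x^*\rangle\\
&\le V(s)+\frac{\eta(s)}{2K}\|\Delta y\|^2+\langle\Delta y,x(s)-x^*\rangle.
\end{aligned}$$

The first line holds because $x(t)$ attains the maximum in (4), $h\ge0$, and $\eta(t)\le\eta(s)$. The second is (10) with $y=\eta(s)y(s)$ and $x'=x(t)$, divided by $\eta(s)$. The third completes the square in $\Delta x$. ∎

*Proof of Theorem 1:* Sum (11) over the partition of $[0,t]$ into $m$ equal intervals. Since $y_i$ is $C^1$, the quadratic terms total $\mathcal O(1/m)$. Letting $m\to\infty$ gives

$$V_i(t)\le V_i(0)+\int_0^t\langle v_i(x(s)),x_i(s)-x_i^*\rangle\,ds.$$

On the other hand, (10) with $y=\eta_iy_i(t)$ and $x'=x_i^*$ gives

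$$V_i(t)\ge-\frac{h_i(x_i^*)}{\eta_i}+\frac{K_i}{2\eta_i}\|x_i(t)-x_i^*\|^2.$$

Combining the two and summing over players, we obtain

$$\int_0^t\epsilon(x(s))\,ds+\sum_{i\in\mathcal N}\frac{K_i}{2\eta_i}\|x_i(t)-x_i^*\|^2\le C_1.\tag{12}$$

This proves (5).

The rest is the limit-point argument of [1], in the form of Barbălat's lemma. By (12) and (VS), $x(t)$ stays in a compact subset of $\mathcal X$. Hence $\dot y$ is bounded and $x(t)$ is Lipschitz by Lemma 1. The function $\epsilon(x(t))$ is therefore uniformly continuous, as well as nonnegative and integrable. It must tend to zero, since otherwise it would exceed a fixed positive level on infinitely many disjoint intervals of a fixed length. By (VS), the only possible limit point of $x(t)$ is $x^*$, so $x(t)\to x^*$. ∎

## Appendix B
## Stochastic analysis

Besides the basic properties of the Itô integral, we use two textbook facts about real-valued processes.

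**(F1)** Let $S$ be a continuous semimartingale and $H$ a continuous adapted process. Fix $t>0$, and put $t_k=kt/m$ and $\Delta_kS=S(t_{k+1})-S(t_k)$. Then, in probability as $m\to\infty$,

$$\sum_{k<m}H(t_k)\,\Delta_kS\to\int_0^tH\,dS,\qquad\sum_{k<m}H(t_k)(\Delta_kS)^2\to\int_0^tH\,d[S].$$

See [12, Chap. II, Theorems 21 and 30].

**(F2)** Let $M$ be a continuous martingale with $M(0)=0$ and $[M](T)\le cT$, where $c,T>0$ are constants. Then, for $r>0$,

$$\mathbb P\Big(\sup_{t\le T}M(t)\ge r\Big)\le e^{-r^2/(2cT)}.$$

This is the maximal inequality for the nonnegative supermartingale $\exp(\lambda M-\lambda^2[M]/2)$, with $\lambda=r/(cT)$ [13, Chap. IV, §3]. It is needed only for (8).

*Proof of Theorem 2:* Fix a player $i$ and a time $t>0$. Taking $x=x_i^*$ in (4) bounds $V_i(t)$ from below, and summing (11) over the points $t_k=kt/m$ bounds it from above. Thus, on every sample path,

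$$-\frac{\Omega_i}{\eta_i(t)}\le V_i(t)\le V_i(0)+\sum_{k<m}\langle\Delta_kY_i,X_i(t_k)-x_i^*\rangle+\frac1{2K_i}\sum_{k<m}\eta_i(t_k)\|\Delta_kY_i\|^2.\tag{13}$$

The process $X_i$ is adapted, and it is continuous by Lemma 1. By (F1), applied to each coordinate, the two sums converge in probability to

$$\int_0^t\langle v_i(X(s)),X_i(s)-x_i^*\rangle\,ds+M_i(t)\qquad\text{and}\qquad\int_0^t\eta_i(s)\operatorname{tr}\Sigma_i(X(s),s)\,ds$$

respectively, where

$$M_i(t)=\int_0^t\langle X_i(s)-x_i^*,\sigma_i(X(s),s)\,dW_i(s)\rangle.$$

Pass to the limit in (13) along an almost surely convergent subsequence, use (6), and sum over players. After division by $t$, this gives

$$\bar\epsilon(t)\le B(t)+\frac{C_0}{t}+\frac1t\sum_{i\in\mathcal N}M_i(t)\quad\text{a.s.}\tag{14}$$

Both sides are continuous in $t$, so (14) holds for all $t>0$ outside a single null set.

Now choose $c>0$ with $c\ge\sigma_*^2\operatorname{diam}(\mathcal X)^2$. By (6),

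$$[M_i](t)=\int_0^t\big\|\sigma_i(X(s),s)^\top(X_i(s)-x_i^*)\big\|^2\,ds\le ct.$$

Hence $M_i$ is a square-integrable martingale with mean zero, and taking expectations in (14) proves (9).

For (8), we use the standard dyadic argument for the upper half of the law of the iterated logarithm. By (F2), for every integer $k\ge2$,

$$\mathbb P\Big(\sup_{t\le2^k}M_i(t)\ge\sqrt{4c\,2^k\log k}\Big)\le k^{-2}.$$

By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. Choosing $k$ with $2^{k-1}<t\le2^k$, we get

$$M_i(t)\le\sqrt{8ct\log(1+\log_2t)}$$

for all sufficiently large $t$. Substituting this in (14) proves (8). ∎
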